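\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HS}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}

\title{Second Moments Suffice to Detect Whether a Stochastic Process Has a Finite Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must be assumed about a random curve before its dimension, finite or infinite, can be determined from noisy point evaluations with only finitely many errors? Mohammadi and Panaretos solved this detection problem given a covariance estimator with a known almost sure rate, which they obtain from two derivatives and more than four moments. We remove that assumption. With two measurements per curve, an unknown design and integrable noise, a single procedure finds the dimension of every finite-dimensional continuous process with second moments. It also detects infinite dimension outside a null set of any prescribed prior on the model. The moment order is sharp: for every $p<2$, a finite-dimensional and an infinite-dimensional smooth process with $p$ moments can have the same two-point distributions. We also determine exactly which families of H\"older covariances of infinite rank can be detected. The main tool is a distribution-free inequality which bounds, by observable quantities, the spurious eigenvalues created by truncating the data.
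\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{X(t):t\in[0,1]\}$ be a process with continuous paths, and let $d\in\{0,1,\dots,\infty\}$ be the least dimension of a deterministic affine space that contains $X$ almost surely. Thus $d<\infty$ exactly when the paths have an expansion of fixed finite length in some orthonormal basis of $L^2[0,1]$. We see a few noisy values of each of $n$ independent paths and must declare a value of $d$ for every $n$. The aim is to be wrong only finitely often, with probability one.

Building on Cover's test for the rationality of a mean \cite{Cover}, Mohammadi and Panaretos \cite[Theorem 1]{MP} showed that this can be done for all covariance operators $C$ of finite rank, and for almost all $C$ of infinite rank under a given prior. Their hypothesis is that some estimator satisfies $\|\widehat C_n-C\|<\mathcal R(n)$ eventually, in Hilbert--Schmidt norm, for a \emph{known} sequence $\mathcal R(n)\to0$. They verify it when the mean and the covariance are twice continuously differentiable (the latter on each side of the diagonal), the design density is bounded, and both process and noise have moments of an order greater than four.

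There is good reason to expect that some such hypothesis is needed. If $X$ has only second moments, then $C$ is the mean of a merely integrable random operator. Dembo and Peres \cite{DP} proved that, over all integrable laws, two sets of means can be told apart with finitely many errors only if they lie in disjoint open sets. In particular, the rank of a mean matrix cannot be determined in that generality. The known positive results for properties of mean matrices accordingly assume bounded entries \cite{WS} or a moment of order greater than one \cite{Zhao}.

In this paper we show that the hypothesis can nevertheless be dropped. Let $Y_1,Y_2$ be two measurements on the same curve. Our main result, Theorem \ref{thm:main}, requires only $\E|Y_1Y_2|<\infty$. Under this condition every finite dimension is identified, and infinite dimension is detected for almost every model under any given prior. With an arbitrarily slowly growing extra factor in the moment, and for continuous $C$, the exceptional set is a null set of covariances alone, as in \cite{MP}. The error probability at sample size $n$ is eventually below $e^{-\tau_n}$ for any prescribed $\tau_n=o(n)$. The procedure is built on a lower confidence bound for $d$ that is valid at all sample sizes simultaneously, with no moment assumption at all.

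Three converse results delimit the theorem. With two measurements per curve and moments of order $p<2$, finiteness of $d$ is not even identifiable (Theorem \ref{thm:moments}). The extra factor in the moment cannot be removed if the exceptional set is to depend on $C$ alone (Proposition \ref{prop:factor}). Finally, the families of H\"older covariances of infinite rank that can be detected are exactly those whose eigenvalues eventually stay above one positive sequence (Theorem \ref{thm:floor}).

Other work on the dimension of noisy functional data tests a given finite rank \cite{HV,CP}, or selects a rank, assumed finite, from a smoothed covariance \cite{LWC,ZSQ}. Exceptional sets in Cover's scalar problem are studied in \cite{KSN,Leshem}. We borrow several devices. Stopping at the first closed set compatible with the data comes from \cite{KZ,DP}. One-sided inference on a semicontinuous functional is the theme of \cite{Donoho}. Choosing a simplex of maximal volume is the classical argument behind Auerbach bases and barycentric spanners \cite{AK}. The main new ingredients are the truncation inequality of Proposition \ref{prop:trunc} and the construction in Theorem \ref{thm:moments}.

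\section{Basic Definitions and Problem Statement}

Write $\HH=L^2[0,1]$, and let $\HS$ be the space of Hilbert--Schmidt operators on $\HH$. The $j$th largest singular value of $S\in\HS$ is $\alpha_j(S)$. It is a $1$-Lipschitz function of $S$. For square integrable random elements $W,W'$ of $\HH$, and an affine subspace $\mathcal W$ of dimension less than $j$, the min--max principle gives
\begin{equation}\label{eq:minmax}
\alpha_j(\Cov W)\le \E\dist(W,\mathcal W)^2,\qquad
\big|\alpha_j(\Cov W)^{1/2}-\alpha_j(\Cov W')^{1/2}\big|\le(\E\|W-W'\|^2)^{1/2}.
\end{equation}

A \emph{model} consists of the law of a random element $X$ of $\CC[0,1]$ and the law of a pair $(T,U)\in[0,1]\times\R$, independent of $X$, such that the law $\pi$ of $T$ has support $[0,1]$. Both laws are unknown. The design $\pi$ need not have a density, and the noise $U$ may depend on $T$. Models carry the topology of weak convergence of the two laws. The data are the pairs $(T_{ml},Y_{ml})$, where
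\[
Y_{ml}=X_m(T_{ml})+U_{ml},\qquad m=1,\dots,n,\quad l=1,\dots,r.
\]
Here $r=r_n\ge2$, and the $X_m$ and $(T_{ml},U_{ml})$ are mutually independent copies of $X$ and $(T,U)$. Our procedures use only $l=1,2$. We write $(T_1,Y_1,T_2,Y_2)$ for these two measurements on a generic curve, $P$ for their law, and $P_n$ for the empirical law over the $n$ curves. We call $P$ the \emph{observation law}.

The hypotheses are
\[
H_q:\ d=q\quad(q=0,1,2,\dots),\qquad\qquad H_\infty:\ d=\infty .
\]
If $\E\|X\|^2<\infty$, then $d$ is the rank of the covariance operator $C$, so these are the hypotheses of \cite{MP}. We use $C$ for the kernel as well. A continuous covariance kernel has a uniformly convergent Mercer expansion $C(s,t)=\sum_l\alpha_l(C)\phi_l(s)\phi_l(t)$, where the sum is over the nonzero eigenvalues and the $\phi_l$ are continuous and orthonormal.

\section{Hypothesis Testing}

\subsection{Preliminaries}

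The following condition takes the place of the rate assumption of \cite{MP}.

\begin{assumption}[Integrability]\label{ass}
$\E|Y_1Y_2|<\infty$.
\end{assumption}

Put $a(x)=\E|x(T)+U|$ for $x\in\CC[0,1]$. Conditioning on $X$ gives $\E|Y_1Y_2|=\E a(X)^2$. Hence Assumption \ref{ass} holds whenever $\E X(T)^2<\infty$ and $\E|U|<\infty$, and it implies $\E|U|<\infty$.

We integrate the curves instead of smoothing them. Let $e_t=\mathbf 1_{[t,1]}\in\HH$. The map $t\mapsto e_t$ is continuous, and $\|e_t\|\le1$. For $f\in\CC[0,1]$ set
\[
Jf=\int f(t)e_t\,\pi(dt),\qquad\text{that is,}\qquad (Jf)(u)=\int_{[0,u]}f\,d\pi .
\]
The map $J$ is injective. Indeed, if $Jf=0$ in $\HH$, then right continuity shows that the measure $f\,d\pi$ vanishes on $[0,1)$, and so $f=0$ by continuity and full support.

Let $[y]_M=\max(-M,\min(y,M))$ and $Z_l=[Y_l]_M\,e_{T_l}$. For $0<L,M<\infty$ and integers $j\ge1$, define
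\begin{align*}
\Gamma_M&=\E(Z_1\otimes Z_2)-\E Z_1\otimes\E Z_2,\\
\rho_M(L)&=\Big\{\E\big[(|Y_1|\wedge M-L)_+\,(|Y_2|\wedge M-L)_+\big]\Big\}^{1/2},\\
\Delta_j(L,M)&=\alpha_j(\Gamma_M)^{1/2}-\rho_M(L)-4j\Big\{L\,\rho_M\Big(\frac M{2j}\Big)\Big\}^{1/2}.
\end{align*}
All the integrands are bounded and continuous, so these quantities are weakly continuous functions of $P$. A hat will indicate that $P$ is replaced by $P_n$. Under Assumption \ref{ass}, the first two definitions also make sense for $M=\infty$.

The two measurements are conditionally independent given $X$. Therefore
\begin{equation}\label{eq:cond}
\Gamma_M=\Cov z_M(X),\qquad \rho_M(L)^2=\E\, w_{L,M}(X)^2,
\end{equation}
where
\[
z_M(x)=\E\big([x(T)+U]_M\,e_T\big),\qquad w_{L,M}(x)=\E\big(|x(T)+U|\wedge M-L\big)_+ .
\]

\begin{lemma}\label{lem:limit}
Under Assumption \ref{ass}, the operator $\Gamma_\infty=\Cov(JX)$ has rank $d$, and
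\begin{gather}
\rho_M(L)^2\le\rho_\infty(L)^2\le\E\big[|Y_1Y_2|\,\mathbf 1\{|Y_1Y_2|>L^2\}\big],\label{eq:tail}\\
\big|\alpha_j(\Gamma_M)^{1/2}-\alpha_j(\Gamma_\infty)^{1/2}\big|\le\rho_\infty(M),\qquad
\|\Gamma_M-\Gamma_\infty\|_\HS\le2(\E|Y_1Y_2|)^{1/2}\rho_\infty(M).\label{eq:bias}
\end{gather}
If $X$ has a continuous covariance kernel $C$, then
\begin{equation}\label{eq:G}
\Gamma_\infty=G(C,\pi):=\iint C(s,t)\,e_s\otimes e_t\,\pi(ds)\pi(dt)=\sum_l\alpha_l(C)\,J\phi_l\otimes J\phi_l .
\end{equation}
\end{lemma}

\begin{proof}
We have $z_\infty(x)=Jx+\E(Ue_T)$, so $\Gamma_\infty=\Cov(JX)$. Its rank is the least dimension of an affine space containing $JX$ almost surely, which is $d$ because $J$ is injective. The bounds \eqref{eq:tail} follow from the definition of $\rho$.

Next, $\|z_M(x)-z_\infty(x)\|\le w_{M,\infty}(x)$, and both $z_M(x)$ and $z_\infty(x)$ have norm at most $a(x)$. The first part of \eqref{eq:bias} now follows from \eqref{eq:minmax}, and the second from the Cauchy--Schwarz inequality. Fubini's theorem and Mercer's expansion give \eqref{eq:G}.
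\end{proof}

Truncation is nonlinear, so $\Gamma_M$ can have infinite rank even when $d=1$. The bound \eqref{eq:bias} on the spurious eigenvalues cannot be used in a test, since $\rho_\infty(M)$ depends on the whole tail and may decrease arbitrarily slowly. The next result bounds them using only the truncated data.

\begin{proposition}[Truncation inequality]\label{prop:trunc}
In every model with $d<j$, we have $\Delta_j(L,M)\le0$ for all $0<L,M<\infty$. Conversely, if $d\ge j$ and Assumption \ref{ass} holds, then $\Delta_j(L,M)>0$ for some integers $1\le L\le M$.
\end{proposition}

\begin{proof}
Suppose that $X$ lies almost surely in an affine space $\mathcal V\subset\CC[0,1]$ of dimension less than $j$. Fix $\varepsilon>0$, write $\rho=\rho_M(M/(2j))$, and let
\[
K=\big\{x\in\mathcal V:\ \Prob(|x(T)+U|>M/j)\le\varepsilon\big\}.
\]
For $x\in\mathcal V\setminus K$ we have $w_{M/(2j),M}(x)\ge\varepsilon M/(2j)$. By \eqref{eq:cond} and Markov's inequality,
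\begin{equation}\label{eq:markov}
\Prob(X\notin K)^{1/2}\le\frac{2j\rho}{\varepsilon M}.
\end{equation}
The set $K$ is closed by Fatou's lemma, so $K_R=\{x\in K:\|x\|_\infty\le R\}$ is compact.

We first find one event on which no element of $K_R$ is truncated. Suppose that $K_R$ is nonempty, and let $k\le j-1$ be the dimension of its affine hull. Choose $x_0,\dots,x_k\in K_R$ spanning a simplex of maximal $k$-dimensional volume. Each $x\in K_R$ can be written as $\sum_ic_ix_i$ with $\sum_ic_i=1$. Replacing $x_i$ by $x$ multiplies the volume by $|c_i|$, so $|c_i|\le1$. The event
\[
B=\big\{|x_i(T)+U|\le M/j\ \text{ for }i=0,\dots,k\big\}
\]
satisfies $\Prob(B^c)\le j\varepsilon$. Since the coefficients sum to one, on $B$ we have
\[
|x(T)+U|=\Big|\sum_ic_i\big(x_i(T)+U\big)\Big|\le M\qquad\text{for every }x\in K_R .
\]
Set $z^B(x)=\E(\mathbf 1_B[x(T)+U]_M\,e_T)$, and let $\mathcal W$ be the affine hull of $z^B(x_0),\dots,z^B(x_k)$. For $x\in K_R$, the last display gives $z^B(x)=\sum_ic_iz^B(x_i)\in\mathcal W$. For arbitrary $x$ we have $\|z^B(x)-z^B(x_0)\|\le2M$ and
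\[
\|z_M(x)-z^B(x)\|\le\E\big[\mathbf 1_{B^c}(|x(T)+U|\wedge M)\big]\le jL\varepsilon+w_{L,M}(x).
\]
Consequently,
\[
\dist(z_M(x),\mathcal W)\le2M\,\mathbf 1\{x\notin K_R\}+jL\varepsilon+w_{L,M}(x).
\]
If $K_R$ is empty, this holds with $\mathcal W=\{0\}$. Apply \eqref{eq:minmax} and Minkowski's inequality, let $R\to\infty$, and use \eqref{eq:markov}. The result is
\[
\alpha_j(\Gamma_M)^{1/2}\le\frac{4j\rho}{\varepsilon}+jL\varepsilon+\rho_M(L).
\]
The infimum over $\varepsilon>0$ of the first two terms is $4j(L\rho)^{1/2}$. This proves the first assertion.

Now let $d\ge j$ and let Assumption \ref{ass} hold. By Lemma \ref{lem:limit}, $\alpha_j(\Gamma_\infty)>0$, $\rho_\infty(L)\to0$ as $L\to\infty$, and
\[
\liminf_{M\to\infty}\Delta_j(L,M)\ge\alpha_j(\Gamma_\infty)^{1/2}-\rho_\infty(L).
\]
The right side is positive for large $L$.
\end{proof}

In particular, $P$ determines $d$ among the models that satisfy Assumption \ref{ass}.

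We now pass to the sample. Fix positive numbers $\tau_n=o(n)$ with $\sum_ne^{-\tau_n}<\infty$, and put
\[
\eta_n=\frac{1+\{2\tau_n+2\log(6n^2)\}^{1/2}}{\sqrt n},\qquad \delta_n=3\eta_n^{1/2}+4\eta_n^{1/4}.
\]
Both sequences tend to zero. With $\max\varnothing=0$, define
\begin{equation}\label{eq:dhat}
\widehat d_n=\max\big\{1\le j\le n:\ \widehat\Delta_j(L,M)>jM\delta_n\text{ for some integers }1\le L\le M\le n\big\}.
\end{equation}
Fix also continuous functions $f_1,f_2,\dots$ from $([0,1]\times\R)^2$ to $[-1,1]$ that determine weak convergence. Weak convergence is then metrised by
\[
D(Q,Q')=\Big\{\sum_i2^{-i}\Big(\int f_i\,d(Q-Q')\Big)^2\Big\}^{1/2}.
\]

\begin{proposition}[A lower confidence bound for the dimension]\label{prop:lcb}
In every model and for every $n$, there is an event $E_n$ of probability at least $1-e^{-\tau_n}$ on which the following hold:
\begin{enumerate}
\item[(i)] $D(P_n,P)\le\eta_n$ and $\widehat d_n\le d$;
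\item[(ii)] $\widehat d_n\ge j$ whenever $j\le n$ and $\Delta_j(L,M)>2jM\delta_n$ for some integers $1\le L\le M\le n$.
\end{enumerate}
Hence $\Prob(\widehat d_n\le d\text{ for all }n)\ge1-\sum_ne^{-\tau_n}$ in every model. Under Assumption \ref{ass}, $\widehat d_n\to d$ almost surely, whether $d$ is finite or not.
\end{proposition}

\begin{proof}
Consider an average of $n$ i.i.d.\ elements of the unit ball of a Hilbert space. Its distance from its mean has expectation at most $n^{-1/2}$, and changes by at most $2/n$ when one term is changed. By the bounded differences inequality \cite{McD}, this distance exceeds $\eta_n$ with probability at most $e^{-\tau_n}/(6n^2)$.

Apply this to $(2^{-i/2}f_i)_{i\ge1}$. For each integer $M\le n$, apply it also to $Z_1/M$, $Z_2/M$ and $Z_1\otimes Z_2/M^2$, and to the integrand of $\rho_M(L)^2/M^2$ for $L\in\{1,\dots,M\}\cup\{M/(2j):j\le n\}$. There are at most $1+n(3+2n)\le6n^2$ averages. Let $E_n$ be the event that each is within $\eta_n$ of its mean. On $E_n$,
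\[
D(P_n,P)\le\eta_n,\qquad\|\widehat\Gamma_M-\Gamma_M\|_\HS\le3M^2\eta_n,\qquad|\widehat\rho_M(L)-\rho_M(L)|\le M\eta_n^{1/2}.
\]
Using $|\sqrt u-\sqrt v|\le|u-v|^{1/2}$, we find for all triples $(j,L,M)$ in \eqref{eq:dhat} that
\[
|\widehat\Delta_j(L,M)-\Delta_j(L,M)|\le(\sqrt3+1)M\eta_n^{1/2}+4jM\eta_n^{1/4}\le jM\delta_n .
\]
This gives (ii), and with Proposition \ref{prop:trunc} it gives (i). Under Assumption \ref{ass}, Proposition \ref{prop:trunc} also shows that the condition in (ii) holds for each fixed finite $j\le d$ once $n$ is large. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Detecting a Finite Expansion in an Unspecified Basis}

The statistic $\widehat d_n$ is always finite, so we need a threshold above which to declare $H_\infty$. Call a set $F$ of observation laws \emph{separated} if $D(P,F)>0$ for the observation law $P$ of every finite-dimensional model satisfying Assumption \ref{ass}. We set $D(P,\varnothing)=\infty$.

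\begin{algo}[Detection in an unspecified basis]\label{alg}
Let $F_1,F_2,\dots$ be separated sets. At sample size $n$:
\begin{enumerate}
\item Compute $\widehat d_n$ from \eqref{eq:dhat}.
\item Let $k_n$ be the least $i\le n$ with $D(P_n,F_i)\le\eta_n$, and let $k_n=n$ if there is none.
\item Declare $H_{\widehat d_n}$ if $\widehat d_n\le k_n$. Otherwise declare $H_\infty$.
\end{enumerate}
\end{algo}

The next proposition supplies separated sets. Fix a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$ that tends to infinity, however slowly, and write
\[
m_\ell=\E\big[|Y_1Y_2|\,\ell(|Y_1Y_2|)\big].
\]

\begin{proposition}\label{prop:sep}
The observation laws of each of the following families form a separated set:
\begin{enumerate}
\item[(i)] a compact set of infinite-dimensional models satisfying Assumption \ref{ass};
\item[(ii)] all models with $C\in\mathcal K$ and $m_\ell\le A$, where $A<\infty$ and $\mathcal K\subset\CC([0,1]^2)$ is a compact set of covariance kernels of infinite rank.
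\end{enumerate}
\end{proposition}

\begin{proof}
(i) The map $(x,t,u)\mapsto x(t)+u$ is continuous, so $P$ depends continuously on the model. The set of observation laws is therefore compact. It is separated because $P$ determines $d$.

(ii) Suppose that laws $P^{(i)}$ from this family, with kernels $C_i$ and designs $\pi_i$, converge to the observation law $P$ of a model that satisfies Assumption \ref{ass} and has design $\pi$. Then $\pi_i\to\pi$ weakly. Along a subsequence, $C_i$ converges uniformly to some $C_*\in\mathcal K$.

By \eqref{eq:tail} and \eqref{eq:bias}, $\|\Gamma_M-\Gamma_\infty\|_\HS\le2A\,\ell(M^2)^{-1/2}$ under every $P^{(i)}$. Also $\Gamma_M\to\Gamma_\infty$ under $P$. Since each $\Gamma_M$ with $M<\infty$ is weakly continuous, it follows that
\begin{equation}\label{eq:closure}
\Gamma_\infty(P)=\lim_i\Gamma_\infty(P^{(i)})=\lim_iG(C_i,\pi_i)=G(C_*,\pi).
\end{equation}
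As $J$ is injective, the series in \eqref{eq:G} shows that $G(C_*,\pi)$ has infinite rank. By Lemma \ref{lem:limit}, the limiting model has $d=\infty$.
\end{proof}

For a sequence $\gamma=(\gamma_l)$ of positive numbers, let
\[
\mathcal A_\gamma=\big\{\text{H\"older continuous covariance kernels }C:\ \alpha_l(C)\ge\gamma_l\text{ for all large }l\big\}.
\]
The H\"older exponent and constant are unrestricted. Let $\mathcal B_i$ be the set of covariance kernels with $|C|\le i$ and
\[
|C(s,t)-C(s',t')|\le i\,\max(|s-s'|,|t-t'|)^{1/i}.
\]
These sets are compact in $\CC([0,1]^2)$, and they increase to the set of all H\"older covariance kernels. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a finite Borel measure on models, $\nu$ a finite Borel measure on $\HS$, and $\gamma$ a positive sequence. There are separated sets $F_i$, a $\Pi$-null set $N_\Pi$ and a $\nu$-null set $N_\nu$ such that, almost surely, Algorithm \ref{alg} declares the true hypothesis for all large $n$ in each of the following cases:
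\begin{enumerate}
\item[(a)] Assumption \ref{ass} holds and $d<\infty$;
\item[(b)] Assumption \ref{ass} holds, $d=\infty$, and the model is not in $N_\Pi$;
\item[(c)] $m_\ell<\infty$, and $X$ has a continuous covariance kernel $C$ of infinite rank such that $C\notin N_\nu$ or $C\in\mathcal A_\gamma$.
\end{enumerate}
In each case there is an $n_0$, depending on the model, such that the probability of a wrong declaration is at most $e^{-\tau_n}$ at every $n\ge n_0$.
\end{theorem}

Take $\ell(y)=\log(e+y)$. The conditions under which the rate assumption is verified in \cite[Theorem 3]{MP} imply that $m_\ell<\infty$ and that $C$ is continuous. In that setting, (a) and (c) give the conclusion of \cite[Theorem 1]{MP}. They give it just as well for nondifferentiable covariances, singular designs, noise of infinite variance and processes without third moments. Cases (a) and (b) go further: they cover a class on which \emph{no} estimator satisfies the rate assumption (Remark \ref{rem:norate}).

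\begin{proof}[Proof of Theorem \ref{thm:main}]
We first choose the sets. Pairs of laws for $X$ and $(T,U)$ form a Polish space. In it, full support of $\pi$ and Assumption \ref{ass} are Borel conditions. Given these, Proposition \ref{prop:trunc} expresses $\{d=\infty\}$ as $\bigcap_j\bigcup_{L,M\in\mathbb N}\{\Delta_j(L,M)>0\}$, which is Borel too. By inner regularity, the infinite-dimensional models satisfying Assumption \ref{ass} are the union of countably many compact sets and a $\Pi$-null set $N_\Pi$. Each of these compact sets gives a separated set, by Proposition \ref{prop:sep}(i).

The inclusion of $\CC([0,1]^2)$ in $\HS$ is a continuous injection between Polish spaces, so it maps Borel sets to Borel sets. Thus $\nu$ restricts to a finite Borel measure on $\CC([0,1]^2)$. The continuous covariance kernels of infinite rank form a Borel set. They are therefore the union of countably many compact sets and a $\nu$-null set $N_\nu$. Moreover, $\mathcal A_\gamma$ is the union of the compact sets $\{C\in\mathcal B_i:\alpha_l(C)\ge\gamma_l\text{ for all }l\ge i\}$. Apply Proposition \ref{prop:sep}(ii) to all these compact sets of kernels and to all integers $A$.

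List the separated sets so obtained as $F_1,F_2,\dots$. In cases (b) and (c), $P$ belongs to one of them.

Suppose that (a) holds. On $E_n$ we have $\widehat d_n=d$ once $n$ is large. For large $n$ we also have $n>d$ and $D(P,F_i)>2\eta_n$ for all $i\le d$. On $E_n$ this forces $k_n>d$, so $H_d$ is declared.

Suppose that (b) or (c) holds, so that $d=\infty$ and $P\in F_i$ for some $i$. On $E_n$ we have $k_n\le i$, while $\widehat d_n\ge i+1$ once $n$ is large. So $H_\infty$ is declared.

In all cases, the declaration is correct on $E_n$ for every $n$ beyond a deterministic $n_0$. Proposition \ref{prop:lcb} and the Borel--Cantelli lemma finish the proof.
\end{proof}

\subsection{Detecting a Finite Expansion in a Specified Basis}

Let $\{\psi_l\}$ be an orthonormal basis of $\HH$ consisting of continuous functions, and put $V_q=\spn(\psi_1,\dots,\psi_q)$, with $V_0=\{0\}$. Let $d_\psi$ be the least $q$ such that $X$ lies almost surely in a fixed translate of $V_q$, and let $d_\psi=\infty$ if there is none.

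This problem reduces to the previous one by randomisation. Draw independent fair signs $g_{ml}$, and set $X_m^q=X_m+\sum_{l\le q}g_{ml}\psi_l$. Noisy measurements of $X_m^q$ can be computed from the data. Let $\widehat d_n^{\,q}$ be the statistic \eqref{eq:dhat} for these measurements.

\begin{algo}[Detection in a specified basis]\label{alg2}
Proceed as in Algorithm \ref{alg}, but replace $\widehat d_n$ by
\[
\widehat\iota_n=\min\big(\{0\le q\le n:\widehat d_n^{\,q}\le q\}\cup\{n\}\big),
\]
and read ``finite-dimensional'' as $d_\psi<\infty$ in the definition of a separated set.
\end{algo}

\begin{theorem}\label{thm:given}
Given $\Pi$ and $\nu$, the sets $F_i$ can be chosen so that, almost surely, Algorithm \ref{alg2} declares the value of $d_\psi$ for all large $n$ in each of the following cases:
\begin{enumerate}
\item[(a)] Assumption \ref{ass} holds and $d_\psi<\infty$;
\item[(b)] Assumption \ref{ass} holds and the model is outside a fixed $\Pi$-null set;
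\item[(c)] $m_\ell<\infty$, and $C$ is continuous and outside a fixed $\nu$-null set.
\end{enumerate}
\end{theorem}

\begin{proof}
Adding a bounded process preserves Assumption \ref{ass}. We claim that $X^q$ has dimension at most $q$ if and only if $d_\psi\le q$. One direction is clear. For the other, suppose that $X^q$ lies in an affine space $\mathcal V$ of dimension at most $q$. Almost surely, $\mathcal V$ contains $X+\sum_{l\le q}\pm\psi_l$ for all $2^q$ choices of sign. Hence $\mathcal V$ is a translate of $V_q$ and contains $X$.

By the claim and Propositions \ref{prop:trunc} and \ref{prop:lcb}, $d_\psi$ is a Borel function of $P$ under Assumption \ref{ass}, and $\widehat\iota_n\to d_\psi$ almost surely. Proposition \ref{prop:sep}(i) therefore carries over.

Part (ii) carries over for compact sets of kernels whose ranges lie in no $V_q$. Indeed, if the limiting model in \eqref{eq:closure} had $d_\psi\le q$, then $G(C_*,\pi)=\Cov(JX)$ would have range in $JV_q$. By \eqref{eq:G} and the injectivity of $J$, the range of $C_*$ would lie in $V_q$. The proof of Theorem \ref{thm:main} now applies, with the sets coming from $\mathcal A_\gamma$ omitted.
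\end{proof}

\subsection{Limits of Detection}

We begin with the exceptional set. In the \emph{Gaussian submodel}, $X$ is a centred Gaussian process with H\"older covariance $C$, the design is uniform, and $U$ is standard normal and independent of $T$. The procedures in the next two results may be randomised and may use any deterministic numbers $r_n$ of measurements per curve.

\begin{theorem}\label{thm:floor}
Let $\mathcal A$ be a family of H\"older covariance kernels of infinite rank. The following are equivalent:
\begin{enumerate}
\item[(i)] In the Gaussian submodel, some procedure has error probability tending to zero for every $C$ of finite rank and every $C\in\mathcal A$.
\item[(ii)] $\mathcal A\subset\mathcal A_\gamma$ for some positive sequence $\gamma$.
\item[(iii)] With $r=2$ and $\ell(y)=\log(e+y)$, some procedure almost surely errs finitely often in every finite-dimensional model satisfying Assumption \ref{ass}, and in every model with $C\in\mathcal A$ and $m_\ell<\infty$.
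\end{enumerate}
\end{theorem}

Thus Gaussianity and dense sampling do not enlarge the detectable families. No $\mathcal A_\gamma$ contains all smooth kernels of infinite rank, as one sees from $\sum_la_l\cos(\pi ls)\cos(\pi lt)$ with $a_l>0$ decreasing fast enough. An exceptional set is therefore unavoidable.

\begin{proof}
Theorem \ref{thm:main} shows that (ii) implies (iii), and (iii) clearly implies (i). Assume (i), and let $p_n(C)$ be the probability of declaring $H_\infty$ at sample size $n$. Given the design points, the data are Gaussian with a nonsingular covariance matrix that depends continuously on $C$ in the uniform norm. By Scheff\'e's lemma and dominated convergence, $p_n$ is continuous. Hence the sets
\[
\mathcal K_i=\{C\in\mathcal B_i:\ p_n(C)\ge1/2\text{ for all }n\ge i\}
\]
are compact. They increase with $i$, cover $\mathcal A$, and contain no kernel of finite rank. Put $\gamma_l=\min_{C\in\mathcal K_l}\alpha_l(C)>0$, with $\gamma_l=1$ if $\mathcal K_l$ is empty. Every $C\in\mathcal K_i$ satisfies $\alpha_l(C)\ge\gamma_l$ for $l\ge i$.
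\end{proof}

Next we show that $m_\ell<\infty$ cannot be replaced by Assumption \ref{ass} in Theorem \ref{thm:main}(c), even for a single covariance. This is why the prior in case (b) is placed on models.

\begin{proposition}\label{prop:factor}
Fix the law of $(T,U)$ and a continuous covariance kernel $C$ of infinite rank. Suppose that a procedure almost surely errs finitely often for every bounded finite-dimensional process. Then it almost surely errs infinitely often for some continuous process with covariance $C$.
\end{proposition}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_l=\pm p_l^{-1/2}$ with probability $p_l/2$ each and $\xi_l=0$ otherwise. Set $X^{(k)}=\sum_{l\le k}\alpha_l(C)^{1/2}\xi_l\phi_l$. Start with $p_1=1/2$ and $n_0=0$. Given $p_1,\dots,p_k$, choose $n_k>n_{k-1}$ such that, under $X^{(k)}$, the procedure declares $H_\infty$ at $n_k$ with probability at most $2^{-k}$. Then put $p_{k+1}=2^{-k-1}/n_k$.

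Since $\sum_lp_l<\infty$, the process $X=\lim_kX^{(k)}$ is almost surely a finite sum and so has continuous paths. Its covariance is $C$, so $d=\infty$. The first $n_k$ copies of $X$ and $X^{(k)}$ differ with probability at most $n_k\sum_{l>k}p_l\le2^{-k}$. Under $X$, therefore, $H_\infty$ is declared at $n_k$ with probability at most $2^{1-k}$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{remark}\label{rem:norate}
No covariance estimator has a common almost sure rate over all continuous processes with continuous covariance, even for a fixed design and noise law. Otherwise \cite[Theorem 1]{MP}, with the prior concentrated at $C$, would contradict Proposition \ref{prop:factor}.
\end{remark}

Finally, the order of the moment required of $X$ cannot be lowered.

\begin{theorem}\label{thm:moments}
For every $0<p<2$ there are processes $X$ and $X'$ with $\CC^\infty$ paths such that
\begin{enumerate}
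\item[(i)] $\E\|X\|_\infty^p<\infty$ and $\E\|X'\|_\infty^p<\infty$;
\item[(ii)] $X$ has dimension at most $4$, and $X'$ has infinite dimension;
\item[(iii)] $(X(s),X(t))$ and $(X'(s),X'(t))$ have the same law for all $s,t\in[0,1]$.
\end{enumerate}
\end{theorem}

With $r=2$, the two processes generate data with the same law, whatever the design and noise. So parts (a) and (b) of Theorem \ref{thm:main} cannot both hold with $p$ moments when $\Pi$ is concentrated on a model with process $X'$. We do not know whether such examples exist for every fixed $r\ge3$.

The examples will be stable processes. We may assume $p\ge1$. Fix $\beta\in(p,2)$. Say that a finite signed measure $\sigma$ on the unit sphere of $\R^k$ \emph{represents} $f:\R^k\to\R$ if
\[
f(\omega)=\int|\langle\omega,x\rangle|^\beta\,\sigma(dx).
\]
If $\sigma\ge0$, then $e^{-f}$ is the characteristic function of a symmetric $\beta$-stable vector, which has finite $p$th moment \cite[Chapters 1--2]{ST}. We call $f$ its \emph{exponent}. Let $\|f\|_*$ be the largest absolute value of a partial derivative of $f$, of order between $0$ and $k+2$, on $\{1\le|\omega|\le2\}$. The following lemma is a form of the classical inversion of the cosine transform; see \cite{Kold}.

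\begin{lemma}\label{lem:rep}
Let $f$ be even, homogeneous of degree $\beta$ and smooth on $\R^k\setminus\{0\}$. Then $f$ is represented by a measure whose density on the sphere is bounded by $A\|f\|_*$, where $A=A(k,\beta)$. If $\|f-|\cdot|^\beta\|_*$ is small enough, then $f$ is represented by a positive measure.
\end{lemma}

\begin{proof}
Choose a smooth $\zeta$ supported in $(1,2)$ with $\int\zeta(t)\,dt/t=1$. The function $f_0(\omega)=\zeta(|\omega|)f(\omega)$ is even, smooth, compactly supported and zero at the origin. Fourier inversion gives
\[
f_0(\omega)=\int(\cos\langle\omega,x\rangle-1)\,\varphi(x)\,dx,\qquad|\varphi(x)|\le A'\|f\|_*(1+|x|)^{-k-2}.
\]
With $c_\beta=\int_0^\infty(1-\cos t)t^{-\beta-1}dt$, Fubini's theorem yields
\[
f(\omega)=\int_0^\infty f_0(t\omega)\,t^{-\beta-1}dt=-c_\beta\int|\langle\omega,x\rangle|^\beta\varphi(x)\,dx .
\]
Passing to polar coordinates gives the first claim, since $\beta<2$. For the second, apply the first to $f-|\cdot|^\beta$, and note that $|\cdot|^\beta$ is represented by a positive constant density.
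\end{proof}

Let $v(s)=(1,s,s^2,s^3)$, $s_i=2^{-i}$ and $v_i=v(s_i)$ for $i\ge1$. The next lemma will let us free the $j$th coordinate of a sequence $(\langle v_i,W\rangle)_{i\ge1}$ without changing the law of any pair of coordinates.

\begin{lemma}\label{lem:free}
For each $j\ge1$ there are a number $\varepsilon_j\in(0,1)$, a function $\Phi_j$ on $\R^4$ represented by a signed measure, and a function $\Psi_j$ on $\R^4\times\R$ represented by a positive measure and positive off the origin, such that
\begin{equation}\label{eq:match}
\Psi_j\Big(\sum_ia_iv_i,\ \varepsilon_ja_j\Big)=\Phi_j\Big(\sum_ia_iv_i\Big)
\end{equation}
whenever at most two of the real numbers $a_i$ are nonzero.
\end{lemma}

\begin{proof}
Constants in this proof, including those implied by $\lesssim$, may depend on $j$, $\beta$ and the order of differentiation. Put
\[
\Sigma=\bigcup_{i\ne j}\spn(v_j,v_i),\qquad\Sigma'=\bigcup_{k,k'\ne j}\spn(v_k,v_{k'}).
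\]

\emph{Step 1: separation.} There is $\kappa>0$ such that
\begin{equation}\label{eq:sepcone}
|av_j+bv_i-\omega'|\ge\kappa|a|\qquad(i\ne j,\ a,b\in\R,\ \omega'\in\Sigma').
\end{equation}
To see this for $\omega'\in\spn(v_k,v_{k'})$, take the inner product with the coefficient vector of $(s-s_i)(s-s_k)(s-s_{k'})$. This vector has norm at most $8$ and is orthogonal to $v_i,v_k,v_{k'}$. Its inner product with $v_j$ has modulus at least $(s_j/2)^3$.

\emph{Step 2: the function $\Psi_j$.} By \eqref{eq:sepcone}, a small double cone around $\R v_j$ meets $\Sigma'$ only at the origin. Hence there is an odd function $c$ on $\R^4$, homogeneous of degree one and smooth off the origin, with $c(v_j)=1$ and $c=0$ on $\Sigma'$. Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define
\[
\Psi_j(\omega,\theta)=\Big\{|\omega|^2+\big(\theta-\varepsilon\,c(\omega)\chi(\theta/|\omega|)\big)^2\Big\}^{\beta/2},
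\]
where $c(\omega)\chi(\theta/|\omega|)$ is read as zero at $\omega=0$. This function is even and homogeneous of degree $\beta$. Off the origin it is positive and smooth. It tends to $|\cdot|^\beta$ in $\|\cdot\|_*$ as $\varepsilon\to0$. By Lemma \ref{lem:rep}, we can fix $\varepsilon=\varepsilon_j<\min(\kappa,1)$ so that a positive measure represents it.

For $\omega\in\Sigma'$ we have $\Psi_j(\omega,0)=|\omega|^\beta$. For $\omega=av_j+bv_i$ with $i\ne j$, \eqref{eq:sepcone} gives $|\varepsilon a|\le|\omega|$, and so
\begin{equation}\label{eq:onSigma}
\Psi_j(\omega,\varepsilon a)=\big\{|\omega|^2+\varepsilon^2(a-c(\omega))^2\big\}^{\beta/2}.
\end{equation}

\emph{Step 3: recovering $a$ from $\omega$.} Let $\lambda_1,\lambda_2$ be the linear forms with $\lambda_k(v(s))=(s-s_j)^k$. At $w=v_i-v_j$, $i\ne j$, we have $\lambda_1(w)^2/\lambda_2(w)=1$ and $\lambda_2(w)/|w|\ge s_j^2/8$. Multiply $\lambda_1^2/\lambda_2$ by a smooth cutoff in $|\lambda_2(w)|/|w|$ that vanishes near zero and equals one from $s_j^2/8$ onwards. This gives an odd function $g$, homogeneous of degree one and smooth off the origin, with $g(v_i-v_j)=1$ for all $i\ne j$.

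Write $\omega_0$ for the first coordinate of $\omega$, and set $h(\omega)=\omega_0-g(\omega-\omega_0v_j)$. Then $h(av_j+bv_i)=(a+b)-b=a$. The function $u=h-c$ is Lipschitz, is smooth off $\R v_j$, and vanishes on every line $\R v_i$, including $\R v_j$. Put
\[
\Lambda_0(\omega)=\{|\omega|^2+\varepsilon^2u(\omega)^2\}^{\beta/2}-|\omega|^\beta .
\]
By Step 2, it remains to find a function $\Lambda$, represented by a signed measure, that equals $\Lambda_0$ on $\Sigma$ and zero on $\Sigma'$. Then $\Phi_j=|\cdot|^\beta+\Lambda$ satisfies \eqref{eq:match}.

\emph{Step 4: three estimates.} Identify even functions homogeneous of degree $\beta$ with their restrictions to the unit sphere, and hence with functions on the projective space $\mathbb{RP}^3$. Give this space the angular metric. Let $\mathcal E$ be the closure of the set of lines $\R v_i$, $i\ge1$, and let $R(y)=\dist(y,\mathcal E)$.

On the sphere, $|u|\lesssim R$ because $u$ is Lipschitz and vanishes on $\mathcal E$. For $k\ge1$, the homogeneity of $g$ and the bound $|\omega-\omega_0v_j|\ge\dist(\omega,\R v_j)\gtrsim R$ give $|\nabla^ku|\lesssim R^{1-k}$. Hence $|\nabla^k(u^2)|\lesssim R^{2-k}$. Since $\Lambda_0=(1+\varepsilon^2u^2)^{\beta/2}-1$ on the sphere, the chain rule gives
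\begin{equation}\label{eq:symbol}
|\nabla^k\Lambda_0|\lesssim R^{2-k}\quad\text{off }\mathcal E,\qquad k\ge0 .
\end{equation}
Second, a unit vector $av_j+bv_i$ is within $2|a|$ of $\R v_i$. By \eqref{eq:sepcone},
\begin{equation}\label{eq:far}
\dist(y,\Sigma')\gtrsim R(y)\qquad(y\in\Sigma).
\end{equation}
Third, since $|v_i-v(0)|\le2^{1-i}$, the set $\mathcal E$ can be covered by $O(m)$ balls of radius $2^{-m}$ for each $m\ge1$.

\emph{Step 5: gluing.} Take a Whitney partition of unity $\{\chi_Q\}$ on $\mathbb{RP}^3\setminus\mathcal E$ \cite[Chapter VI]{Stein}. Here $\chi_Q$ is supported in a ball $Q$ with centre $y_Q$ and radius $r_Q=c_0R(y_Q)$, the balls have bounded overlap, and $|\nabla^k\chi_Q|\lesssim r_Q^{-k}$. By \eqref{eq:far}, we can take $c_0<1/4$ so small that no $Q$ meets both $\Sigma$ and $\Sigma'$. Define
\[
\Lambda=\sum_{Q:\,Q\cap\Sigma\ne\varnothing}\chi_Q\Lambda_0 .
\]
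Both $\Lambda$ and $\Lambda_0$ vanish on $\mathcal E$. Thus $\Lambda=\Lambda_0$ on $\Sigma$ and $\Lambda=0$ on $\Sigma'$.

Let $S_Q$ be the linear map that fixes the line $y_Q$ pointwise and multiplies its orthogonal complement by $r_Q$. In coordinates $(\omega_\parallel,\omega_\perp)$ adapted to this line, $\chi_Q\Lambda_0=|\omega_\parallel|^\beta h_Q(\omega_\perp/\omega_\parallel)$. The function $h_Q$ is supported in the ball of radius $2r_Q$, and \eqref{eq:symbol} gives $|\nabla^kh_Q|\lesssim r_Q^{2-k}$. Therefore $\|(\chi_Q\Lambda_0)\circ S_Q\|_*\lesssim r_Q^2$.

Composition with a linear map $S$ multiplies the total variation needed to represent a function by at most $\|S\|^\beta$, since $\langle S\omega,x\rangle=\langle\omega,S^{\top}x\rangle$. As $\|S_Q^{-1}\|=1/r_Q$, Lemma \ref{lem:rep} shows that $\chi_Q\Lambda_0$ is represented by a measure of total variation $\lesssim r_Q^{2-\beta}$. By the covering bound and bounded overlap, there are $O(m)$ balls with $2^{-m-1}<r_Q\le2^{-m}$. Hence
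\[
\sum_Qr_Q^{2-\beta}\lesssim\sum_{m\ge1}m\,2^{-m(2-\beta)}<\infty .
\]
The representing measures are thus summable in total variation, and their sum represents $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Write $\Phi_j=\Phi_j^+-\Phi_j^-$, with both terms represented by positive measures. Take independent symmetric stable vectors $W_j^+,W_j^-\in\R^4$ and $(W_j,\Theta_j)\in\R^4\times\R$, $j\ge1$, with exponents $w_j\Phi_j^+$, $w_j\Phi_j^-$ and $w_j\Psi_j$. Choose $w_j>0$ so small that each of the three has $L^p$ norm at most $2^{-j}$. Define
\[
\xi_i=\Big\langle v_i,\sum_jW_j^+\Big\rangle,\qquad
\xi_i'=\Big\langle v_i,\sum_j(W_j^-+W_j)\Big\rangle+\varepsilon_i\Theta_i .
\]
Then $\sup_i|\xi_i|$ and $\sup_i|\xi_i'|$ belong to $L^p$. Let $(a_i)$ be finitely supported, and put $\omega=\sum_ia_iv_i$. The joint characteristic functions of the two sequences at $(a_i)$ are
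\[
\exp\Big\{-\sum_jw_j\Phi_j^+(\omega)\Big\}\qquad\text{and}\qquad
\exp\Big\{-\sum_jw_j\big[\Phi_j^-(\omega)+\Psi_j(\omega,\varepsilon_ja_j)\big]\Big\}.
\]
By \eqref{eq:match}, they agree when at most two $a_i$ are nonzero. So $(\xi_i,\xi_k)$ and $(\xi_i',\xi_k')$ have the same law for all $i,k$. If some $a_j\ne0$, then $\Psi_j(\omega,\varepsilon_ja_j)>0$, and the second characteristic function has modulus less than one. Hence no nontrivial finite linear combination of the $\xi_i'$ is almost surely constant.

Choose nonzero smooth functions $b_i$ on $[0,1]$ with disjoint supports and $\|b_i\|_{\CC^i}\le2^{-i}$. Set $X=\sum_i\xi_ib_i$ and $X'=\sum_i\xi_i'b_i$. These processes have smooth paths and satisfy (i). Their values at any two points involve at most two indices, which gives (iii). The process $X$ is a linear function of a vector in $\R^4$. If $X'$ had finite dimension $q$, then $\xi_1',\dots,\xi_{q+1}'$ would satisfy a nontrivial affine relation, which we have excluded. This proves (ii).
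\end{proof}

\section{Implementation}

\subsection*{The statistic}

Computing $\widehat d_n$ needs no bandwidth or quadrature. For $l=1,2$, let $G_l$ be the $n\times n$ Gram matrix of the vectors $[Y_{ml}]_M\,e_{T_{ml}}$, $m\le n$, after subtracting their average. Its entries are explicit, because $\langle e_s,e_t\rangle=1-\max(s,t)$. The nonzero squared singular values of $\widehat\Gamma_M$ are the nonzero eigenvalues of $n^{-2}G_1G_2$. The margin $\delta_n$ was chosen to be valid in every model, and we make no claim about its power at moderate sample sizes.

\subsection*{A threshold that needs no prior}

For a general prior, the sets $F_i$ come from inner regularity. The following deterministic threshold already covers Brownian motion, the Ornstein--Uhlenbeck process and every fractional Brownian motion. Indeed, it covers every H\"older covariance with $\alpha_l(C)\ge\exp(-l^A)$ for some $A$ and all large $l$.

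\begin{proposition}
Take $\tau_n=\sqrt n$, and replace step 2 of Algorithm \ref{alg} by $k_n=\lfloor\log\log n\rfloor$ for $n\ge3$. The procedure almost surely errs finitely often in every finite-dimensional model satisfying Assumption \ref{ass}. The same is true of every infinite-dimensional model such that
\begin{enumerate}
\item[(i)] $\E|Y_1Y_2|^{1+\epsilon}<\infty$ for some $\epsilon\in(0,1]$;
\item[(ii)] $\pi$ dominates a positive multiple of Lebesgue measure;
\item[(iii)] $C$ is H\"older continuous and $\log(1/\alpha_l(C))=o(e^l)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from Proposition \ref{prop:lcb}, since $k_n\to\infty$. For the second, write $\alpha_l=\alpha_l(C)$, and let $\theta$ be a H\"older exponent of $C$. Implied constants may depend on the model.

For a unit vector $c\in\R^j$, let $f=\sum_{l\le j}c_l\alpha_l^{1/2}\phi_l$. Then $\|f\|_\infty\ge\|f\|\ge\alpha_j^{1/2}$. By the Cauchy--Schwarz inequality,
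\[
|f(s)-f(t)|^2\le C(s,s)-2C(s,t)+C(t,t)\lesssim|s-t|^\theta .
\]
So $f$ has constant sign and $|f|\ge\alpha_j^{1/2}/2$ on an interval of length $\gtrsim\alpha_j^{1/\theta}$. On this interval, (ii) gives $|Jf(u)-Jf(u')|\gtrsim\alpha_j^{1/2}|u-u'|$. Hence $\|Jf\|^2\gtrsim\alpha_j^{1+3/\theta}$, uniformly in $c$. The minimum of $\|Jf\|^2$ over $c$ is the $j$th eigenvalue of the sum of the first $j$ terms in \eqref{eq:G}. Therefore
\[
\alpha_j(\Gamma_\infty)\gtrsim\alpha_j^{1+3/\theta}.
\]

Now take $j=k_n+1$. Since $e^j\le e\log n$, (iii) gives $\alpha_j(\Gamma_\infty)\ge n^{-o(1)}$. By (i) and \eqref{eq:tail}, $\rho_\infty(L)\lesssim L^{-\epsilon}$. With $M=\lceil n^{1/32}\rceil$ and $L=\lceil M^{\epsilon/2}\rceil$, \eqref{eq:bias} yields
\[
\Delta_j(L,M)\ge\alpha_j(\Gamma_\infty)^{1/2}-O\big(M^{-\epsilon}+M^{-\epsilon^2/2}+j^{3/2}M^{-\epsilon/4}\big)\ge n^{-o(1)}.
\]
On the other hand, $\delta_n=O(n^{-1/16})$, so $2jM\delta_n=O(jn^{-1/32})$. By Proposition \ref{prop:lcb}(ii), $\widehat d_n>k_n$ on $E_n$ for all large $n$. The Borel--Cantelli lemma gives the claim.
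\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008), 97--114.

\bibitem{CP} A. Chakraborty and V. M. Panaretos. Testing for the rank of a covariance operator. \emph{Ann. Statist.} 50 (2022). arXiv:1901.02333.

\bibitem{Cover} T. M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.} 1 (1973), 862--871.

\bibitem{DP} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22 (1994), 106--117.

\bibitem{Donoho} D. L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16 (1988), 1390--1420.

\bibitem{HV} P. Hall and C. Vial. Assessing the finite dimensionality of functional data. \emph{J. R. Stat. Soc. Ser. B} 68 (2006), 689--705.

\bibitem{Kold} A. Koldobsky. \emph{Fourier Analysis in Convex Geometry}. American Mathematical Society, 2005.

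\bibitem{KSN} J. Koplowitz, J. E. Steif and O. Nerman. On Cover's consistent estimator. \emph{Scand. J. Statist.} 22 (1995).

\bibitem{KZ} S. R. Kulkarni and O. Zeitouni. Can one decide the type of the mean from the empirical measure? \emph{Statist. Probab. Lett.} 12 (1991).

\bibitem{Leshem} A. Leshem. Exact exceptional sets in Cover's rationality problem. arXiv:2612.45222.

\bibitem{LWC} Y. Li, N. Wang and R. J. Carroll. Selecting the number of principal components in functional data. \emph{J. Amer. Statist. Assoc.} 108 (2013), 1284--1294.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{MP} N. Mohammadi and V. M. Panaretos. Detecting whether a stochastic process is finitely expressed in a basis. \emph{Appl. Comput. Harmon. Anal.} (2023). Theorem numbers refer to arXiv:2111.01542.

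\bibitem{ST} G. Samorodnitsky and M. S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{Stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{WS} C. Wu and N. Santhanam. Prediction with eventual almost sure guarantees. arXiv:2001.03710.

\bibitem{ZSQ} C. Zhang, P. Sang and Y. Qin. Order determination for functional data. arXiv:2503.03000.

\bibitem{Zhao} J. Zhao. Predicting diagonalizability of a mean matrix. arXiv:2608.10482.

\end{thebibliography}
\end{document}
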